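\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[Optimal regularity of pseudospectral and numerical abscissas]{Optimal regularity of the pseudospectral and numerical abscissas of smooth monic matrix polynomials}
\author{Claude}
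\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how the structured $\epsilon$-pseudospectrum and the numerical range of a monic $n\times n$ matrix polynomial of degree $d$ move when its coefficients depend smoothly on real parameters.

If $nd\ge2$, $\epsilon>0$ and the coefficients are of class $C^{nd-1,1}$, then the convex hull of the $\epsilon$-pseudospectrum is locally H\"older continuous of degree $1/2$, whatever $n$ and $d$ are. The pseudospectral abscissa and radius have gradients locally in weak $L^2$. If $d\ge2$ and the coefficients are of class $C^{d-1,1}$, then the abscissa and the radius of the numerical range have gradients locally in weak $L^{d/(d-1)}$, with bounds independent of $n$. These exponents are optimal, and the smoothness assumptions cannot be lowered in the Sobolev statements.

The proofs rest on two theorems about curves of monic scalar polynomials of degree $N\ge2$ with $C^{N-1,1}$ coefficients. The root abscissa of such a curve is the trace of a subharmonic function. The supremum of the root abscissas of any family of such curves that is bounded in $C^{N-1,1}$ is absolutely continuous, with derivative locally in weak $L^{N/(N-1)}$.
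\end{abstract}
\keywords{Matrix polynomial; structured perturbation; $\epsilon$-pseudospectrum; numerical range; spectral abscissa; Sobolev regularity; subharmonic function}
\subjclass[2020]{15A18; 15A22; 15A60; 26C10; 31A05; 47A55}
\maketitle

\section{Introduction}

Fix positive integers $n$ and $d$, and let
$$P_u(\lambda):=I\lambda^d+A_{d-1}(u)\lambda^{d-1}+\cdots+A_0(u)$$
be a monic matrix polynomial whose coefficients $A_k(u)\in\C^{n\times n}$ depend on a parameter $u\in\R^p$. Complex parameters are covered by identifying $\C$ with $\R^2$. The standard reference on matrix polynomials is \cite{GLR}.

Three sets are attached to $P_u$: its \emph{spectrum}, its structured \emph{$\epsilon$-pseudospectrum} and its \emph{numerical range},
\begin{align*}
\sigma(u)&:=\{\lambda\in\C\mid \det P_u(\lambda)=0\},\\
\Lambda_\epsilon(u)&:=\bigcup_{\|v-u\|\le\epsilon}\sigma(v),\\
W(u)&:=\{\lambda\in\C\mid x^*P_u(\lambda)x=0\text{ for some unit vector }x\in\C^n\}.
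\end{align*}
Stability criteria are usually expressed through the number
$$\varphi[S]:=\max_{\lambda\in S}\varphi(\lambda),$$
where $S$ is one of these sets and $\varphi\colon\C\to\R$ is convex. The choice $\varphi(\lambda)=\re\lambda$ gives the \emph{abscissa} of $S$, and $\varphi(\lambda)=|\lambda|$ gives its \emph{radius}. The choices $\varphi(\lambda)=\re(e^{-\ii\theta}\lambda)$ give its support function. For these sets and their uses, see \cite{ADN,GGMO,LR,TH}.

Le, Lee, Lim and Pham \cite{LLLP} proved that $\sigma$, $\Lambda_\epsilon$ and $W$ are H\"older continuous when the coefficients are continuous and semialgebraic. On an open dense set of parameters they give the degrees $1/(nd)$, $1/(nd)$ and $1/d$. The degree they give for the pseudospectrum is that of the spectrum, and it tends to zero as the problem grows. This leads to the question studied here: \textit{how regular are the pseudospectrum and the numerical range under an arbitrary smooth structured perturbation, and which part of this regularity is independent of the size of the matrices?}

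For pseudospectra, better estimates are known under additional assumptions. The pseudospectral abscissa of a matrix under unstructured complex perturbations, measured in the spectral norm, is locally Lipschitz \cite{LP1,GO}. Lewis and Pang \cite{LP2} showed that the maximum of a continuous semialgebraic function over the ball of radius $\epsilon$ is Lipschitz near a given center when $\epsilon$ is small enough, depending on that center. For a fixed $\epsilon$ and a general structure, Lipschitz continuity fails.

For the roots of a single curve of monic polynomials of degree $N$ with $C^{N-1,1}$ coefficients much more is known. They are locally Lipschitz if they are real, by Bronshtein's theorem \cite{Br}. In general they belong to $W^{1,q}_{\rm loc}$ for every $q<N/(N-1)$. This theorem of Parusi\'nski and Rainer \cite{PR} followed the work of Ghisi and Gobbino \cite{GG} on radicals. It does not apply to $\Lambda_\epsilon$ or $W$, since these sets collect the roots of infinitely many polynomials, and Sobolev bounds do not pass to suprema. For instance, the translates of $-|t|^{1/N}$ obey a common local bound in $W^{1,q}$ for each such $q$, but their finite maxima have arbitrarily large variation on $[0,1]$.

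We prove the following for every convex function $\varphi$.
\begin{itemize}
\item[(i)] Let $nd\ge2$ and $\epsilon>0$, and let the coefficients be of class $C^{nd-1,1}$. Then $u\mapsto\conv\Lambda_\epsilon(u)$ is H\"older continuous of degree $1/2$ near \emph{every} point, and $u\mapsto\varphi[\Lambda_\epsilon(u)]$ has its gradient locally in weak $L^2$ (Theorem~\ref{ThmPseudo}). For affine coefficients, the H\"older constant is also independent of $n$, $d$ and $p$ (Corollary~\ref{CorAffine}).
\item[(ii)] Let $d\ge2$, and let the coefficients be of class $C^{d-1,1}$. Then $u\mapsto\varphi[W(u)]$ is a Sobolev function with gradient locally in weak $L^{d/(d-1)}$, and the bound is independent of $n$ (Theorem~\ref{ThmRange}).
\end{itemize}
Thus maximizing over a ball of any positive radius improves the exponent of the spectral abscissa from $1/(nd)$ to $1/2$, for every such structure and every norm.

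Each statement comes from a theorem on scalar polynomials. For (i) we show that the root abscissa of a $C^{N-1,1}$ curve is the trace of a subharmonic function (Theorem~\ref{ThmTrace}). This extends a theorem of Vesentini \cite{Ve} from holomorphic families to families of finite smoothness. For (ii) we show that the Parusi\'nski--Rainer bound for the abscissa survives the passage to the supremum over an arbitrary bounded family, and that it does so at the critical exponent in the weak sense (Theorem~\ref{ThmSup}).

Some of the ideas have earlier sources. The rotational symmetry of Newton--Puiseux branches is used in the study of hyperbolic polynomials \cite{Br,Wa} and in the analysis of the spectral abscissa by Burke and Overton \cite{BO}. The exponent $1/2$ for subharmonic functions constrained on a line is familiar from the thin obstacle problem \cite{AC}. For real analytic coefficients, the H\"older part of (i) can also be deduced from \cite{Ve} and the known H\"older continuity of the extremal function of a real convex body; compare \cite{PP}.

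Section~\ref{SecPre} collects the tools we need. Section~\ref{SecPseudo} treats the pseudospectrum and Section~\ref{SecRange} the numerical range; these two sections are independent. Section~\ref{SecOpt} shows that the results are optimal.

\begin{remark}
The regularity in (i) and (ii) also holds for the distance to the set from a fixed point outside it. The convex hull cannot be dropped from (i). For $d\ge3$, the bound in (ii) has no analogue independent of $n$ for $W$ itself in the Hausdorff metric. See Example~\ref{ExHausdorff}. Our hypothesis on the coefficients and that of \cite{LLLP} do not contain each other; both cover polynomial coefficients.
\end{remark}

\subsection*{Notation}
The space $\R^p$ carries an arbitrary norm, with closed balls $\B(u,\delta)$ and closed unit ball $\B$. The closed unit disc of $\C$ is $\D$. Matrices carry the spectral norm, and $|Y|$ is the Lebesgue measure of $Y$. The $C^{N-1,1}$ norm of a function is the maximum of the sup norms of its derivatives of order less than $N$ and the Lipschitz constants of those of order $N-1$. ``Of class $C^{N-1,1}$'' is meant locally. The letters $C$ and $c$ denote positive constants that may change from line to line.

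\section{Preliminaries on roots and subharmonic functions}\label{SecPre}

For a monic polynomial $g$, let $\alpha(g)$ be the largest real part of its roots.

\begin{lemma}\label{LemRoots}
Let $g,h$ be monic polynomials of degree $N\ge2$ whose coefficients are bounded by $K$ and differ by at most $\delta$. Then each root of one lies within $C\delta^{1/N}$ of a root of the other, where $C=C(N,K)$. If moreover the coefficient of $z^{N-1}$ in $h$ vanishes and another non-leading coefficient of $h$ has modulus $1$, then $|\alpha(g)-\alpha(h)|\le C\delta^{1/(N-1)}$.
\end{lemma}

\begin{proof}
At a root $z$ of $g$ we have $|h(z)|\le C\delta$, and $|h(z)|$ is the product of the distances from $z$ to the roots of $h$. This and the symmetric statement give the first assertion.

In the second case the roots of $h$ have sum zero and one of them has modulus at least $c$. So they form a set of diameter at least $c$. We may assume that $\delta$ is small, and then the same is true of the roots of $g$. Hence one factor in each product is bounded below.
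\end{proof}

\begin{definition}
For $N\ge2$, let $\mathcal P(N,M)$ be the set of all polynomials
$$f(t,z)=z^N+a_1(t)z^{N-1}+\cdots+a_N(t)$$
whose coefficients $a_j\colon\R\to\C$ have $C^{N-1,1}$ norm at most $M$. We write $\alpha_f(t):=\alpha(f(t,\cdot))$.
\end{definition}

The roots of these polynomials lie in $(M+1)\D$. By Lemma~\ref{LemRoots}, the functions $\alpha_f$ are uniformly H\"older continuous. The next lemma reduces a general convex function to the real part.

\begin{lemma}\label{LemConvex}
Let $\mathcal F\subset\mathcal P(N,M)$ be nonempty and let $\varphi\colon\C\to\R$ be convex. There is a family $\mathcal G\subset\mathcal P(N,M')$ such that
$$\sup\{\varphi(z)\mid f(t,z)=0,\ f\in\mathcal F\}=\sup_{g\in\mathcal G}\alpha_g(t)\quad\text{for all } t\in\R.$$
Here $M'$ depends only on $N$, $M$ and a bound for $|\varphi|$ on $(M+2)\D$.
\end{lemma}

\begin{proof}
On $(M+1)\D$, the function $\varphi$ is a supremum of functions $\re(az+b)$ with $a,b$ bounded. Replace the roots $z_l$ of each $f$ by $az_l+b$. The new coefficients are bounded linear combinations of the old ones.
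\end{proof}

We use the following form of Vesentini's theorem \cite{Ve}; see also \cite[Section~6.4]{Ra}. It is obtained by applying the subharmonicity of the logarithm of the spectral radius to the exponential of a companion matrix.

\begin{theorem}[Vesentini]\label{ThmVesentini}
If $h(\zeta,z)$ is a monic polynomial in $z$ whose coefficients are holomorphic in $\zeta$, then $\zeta\mapsto\alpha(h(\zeta,\cdot))$ is continuous and subharmonic.
\end{theorem}

Write $\zeta=t+\ii y$. For a bounded measurable function $g$ on $\R$, let $\mathsf Pg(\zeta)$ be its Poisson integral at $t+\ii|y|$, with $\mathsf Pg=g$ on $\R$. Recall that a continuous function is subharmonic if, at each point, it does not exceed its area means over all sufficiently small discs centered there. The mean of $|y|$ over a disc of radius $r$ with real center is $4r/(3\pi)$.

\begin{lemma}\label{LemMajorant}
Let $V$ be continuous on $R\D$ and subharmonic in its interior, with $V\le K$, where $K\ge0$. Let $g\ge-K$ be bounded and measurable on $\R$, with $V\le g$ on $[-R,R]$. Then, with an absolute constant $C$,
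$$V(\zeta)\le\mathsf Pg(\zeta)+CK|y|/R\quad\text{for }|\zeta|\le3R/4.$$
\end{lemma}

\begin{proof}
In each half-disc the maximum principle gives $V\le\mathsf Pg+2K\omega$, where $\omega$ is the harmonic measure of the circular arc. For $|\zeta|\le3R/4$ we have $\omega\le C|y|/R$.
\end{proof}

Let $\mathcal Hg(t):=\frac1\pi\,\mathrm{p.v.}\int\frac{g(s)}{t-s}\,ds$ be the Hilbert transform. We need Kolmogorov's inequality $|\{|\mathcal Hg|>L\}|\le C\|g\|_{L^1}/L$. We also need the identities
\begin{equation}\label{Cotlar}
\int g\,\mathcal Hg=0,\qquad(\mathcal Hg)^2-g^2=2\mathcal H(g\,\mathcal Hg)
\end{equation}
for real $g\in C_c^\infty(\R)$, the second of which is Cotlar's. See \cite[Chapter~5]{Gr}.

\begin{definition}
Let $U\subset\R^p$ be open and $q>1$. We write $\psi\in W^{1,q}_w(U)$ if $\psi$ is continuous, $\psi\in W^{1,1}_{\rm loc}(U)$, and for every compact $Y\subset U$ there is a constant $C$ such that
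\begin{equation}\label{Weak}
|\{u\in Y\mid|\nabla\psi(u)|>L\}|\le CL^{-q}\quad\text{for all }L>0.
\end{equation}
\end{definition}

This is a local property. It implies $\psi\in W^{1,q'}_{\rm loc}$ for all $q'<q$, and it is preserved by finite maxima and by composition with Lipschitz functions. By Fubini's theorem and the description of Sobolev functions through absolute continuity on lines, it can be checked on lines. More precisely, a continuous $\psi$ is in $W^{1,q}_w$ near $\tilde u$ if there are a basis $e_1,\ldots,e_p$ and $\delta>0$ with the following property: for $u$ near $\tilde u$, the functions $t\mapsto\psi(u+te_l)$ are absolutely continuous on $[-\delta,\delta]$ and satisfy \eqref{Weak} there with a common constant.

\section{Stability of the $\epsilon$-pseudospectrum}\label{SecPseudo}

\begin{definition}
Let $\mathcal S(K)$ be the set of restrictions to $[-1,1]$ of continuous functions $V\colon\D\to[-K,K]$ that are subharmonic in the open disc.
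\end{definition}

\subsection{The subharmonic extension of the abscissa}

In this subsection constants depend only on $N$ and $M$.

\begin{theorem}\label{ThmTrace}
There is a constant $K=K(N,M)$ such that $\alpha_f|_{[-1,1]}\in\mathcal S(K)$ for every $f\in\mathcal P(N,M)$.
\end{theorem}

\begin{proof}
The function $-\re a_1(t)/N+Cy^2$ is subharmonic for large $C$, because $a_1\in C^{1,1}$. After the substitution $z\mapsto z-a_1/N$ and an increase of $M$, we may therefore assume $a_1\equiv0$. Then $\psi:=\alpha_f$ is nonnegative, bounded and continuous.

We show that $V:=\mathsf P\psi+C_*|y|$ is subharmonic in $\C$ for a suitable constant $C_*$. It is continuous, and harmonic off $\R$. So it suffices to check the mean value inequality at a real point, which we take to be $0$.

Let $\tilde a_j(\zeta)=\sum_{i<N}a_{ij}\zeta^i$ be the Taylor polynomial of $a_j$ at $0$, so that $|a_j(t)-\tilde a_j(t)|\le M|t|^N$. Let $\tilde\psi(\zeta)$ be the abscissa of $z^N+\sum_j\tilde a_j(\zeta)z^{N-j}$. It is subharmonic by Theorem~\ref{ThmVesentini}, and $\tilde\psi(0)=\psi(0)$. Put
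$$R:=\max_{i<j}|a_{ij}|^{1/(j-i)}\le C.$$
If $R=0$, then $V(0)=0\le V$ and we are done. Suppose $R>0$. On $R\D$ we have $|\tilde a_j|\le CR^j$, and hence $\tilde\psi\le CR$. Let $g:=|\psi-\tilde\psi|$ on $[-R,R]$ and $g:=0$ elsewhere. Lemma~\ref{LemMajorant} gives
$$\tilde\psi\le\mathsf P\psi+\mathsf Pg+C|y|\quad\text{on }(3R/4)\D.$$

The mean of the Poisson kernel $|y|/(\pi|\zeta-s|^2)$ over $\zeta\in r\D$ is at most $Cr/s^2$. This is clear for $|s|\ge2r$. For $|s|<2r$ it follows because the mean of $1/|\zeta-s|$ is at most $C/r$. By Claim~\ref{ClaimError} below, the mean of $\mathsf Pg$ over $r\D$ is therefore at most $Cr$. For $r\le3R/4$ we obtain
$$V(0)=\tilde\psi(0)\le\frac1{\pi r^2}\int_{r\D}\tilde\psi\le\frac1{\pi r^2}\int_{r\D}\mathsf P\psi+Cr.$$
The right side is at most the mean of $V$ over $r\D$ if $C_*$ is large.
\end{proof}

\begin{claim}\label{ClaimError}
We have $\int_{-R}^R|\psi(t)-\tilde\psi(t)|\,t^{-2}\,dt\le C$.
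\end{claim}

\begin{proof}
Let $|t|\le R$ and $s(t):=\max_j|\tilde a_j(t)|^{1/j}$, so that $s(t)\le C$. If $s(t)\le|t|$, then the roots of both polynomials are bounded by $C|t|$. If $s(t)>|t|$, substitute $z=s(t)w$. The coefficients of the resulting monic polynomials in $w$ differ by at most $C(|t|/s(t))^N$, and the second part of Lemma~\ref{LemRoots} applies. In both cases
\begin{equation}\label{Error}
|\psi(t)-\tilde\psi(t)|\le C|t|\,\big(|t|/s(t)\big)^{1/(N-1)}.
\end{equation}

Choose $(i,j)$ attaining the maximum that defines $R$. Then $j\ge2$, so $\gamma:=1/(j(N-1))$ satisfies $\gamma(N-1)\le1/2$. A polynomial $h$ of degree less than $N$ having a coefficient of modulus at least $1$ satisfies
$$\int_{-1}^1|h|^{-\gamma}\le C.$$
Indeed, if $\tau_l$ are its roots, then on $[-1,1]$
$$|h(\tau)|\ge\prod_l\frac{|\tau-\tau_l|}{1+|\tau_l|}\ge\prod_l\frac{\min\{1,|\tau-\tau_l|\}}3,$$
and H\"older's inequality applies.

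For $0<r\le R$, the polynomial $\tau\mapsto r^{-j}\tilde a_j(r\tau)$ has a coefficient of modulus $(R/r)^{j-i}\ge R/r$. Hence \eqref{Error} gives
$$\int_{r/2\le|t|\le r}\frac{|\psi-\tilde\psi|}{t^2}\,dt\le C\int_{-1}^1|r^{-j}\tilde a_j(r\tau)|^{-\gamma}\,d\tau\le C(r/R)^\gamma.$$
Summing over $r=R,R/2,R/4,\ldots$ proves the claim.
\end{proof}

\subsection{The regularity of monotone suprema}

Subharmonicity alone gives no modulus of continuity. Together with monotonicity it gives the exponent $1/2$.

\begin{lemma}\label{LemMonotone}
Let $F\colon[-1,1]\to\R$ be continuous and nondecreasing. Suppose that $F$ is the pointwise supremum of a subset of $\mathcal S(K)$. Then $F$ is absolutely continuous on $[-\frac14,\frac14]$ and, with an absolute constant $C$,
$$\int_YF'\le CK|Y|^{1/2}\quad\text{for all measurable }Y\subset[-\tfrac14,\tfrac14].$$
In particular, on this interval $F$ is H\"older continuous of degree $1/2$, and $|\{F'>L\}|\le(CK/L)^2$.
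\end{lemma}

\begin{proof}
We may assume $K=1$. Extend $F$ continuously to $\R$ by constants. By Lemma~\ref{LemMajorant}, each subharmonic function $V$ of the given family is at most $H:=\mathsf PF+C|y|$ on $\frac34\D$. At real points $H=\sup V$, so $H$ satisfies the mean value inequality there. Thus $H$ is subharmonic in $\{|\zeta|<\frac34\}$.

Let $F_\eta$ be the convolution of $F$ with a nonnegative mollifier supported in $[-\eta,\eta]$, where $\eta<\frac14$. Then $\mathsf PF_\eta+C|y|$ is subharmonic in $\{|\zeta|<\frac12\}$, and it equals
$$F_\eta(t)+\big(C-\mathcal HF_\eta'(t)\big)|y|+O(y^2).$$
The mean value inequality at real points forces $\mathcal HF_\eta'\le C$ on $(-\frac12,\frac12)$.

Fix $\chi\in C_c^\infty((-\frac12,\frac12))$ with $0\le\chi\le1$ and $\chi=1$ on $[-\frac14,\frac14]$. Put $g:=\chi F_\eta'$. Since $F_\eta'\ge0$ and $\int F_\eta'\le2$, we have $g\ge0$, $\int g\le2$ and
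$$|\mathcal Hg-\chi\,\mathcal HF_\eta'|\le\tfrac2\pi\max|\chi'|.$$
Hence $\mathcal Hg\le C$ on all of $\R$. The first identity in \eqref{Cotlar} now gives
$$\int|g\,\mathcal Hg|=2\int(g\,\mathcal Hg)_+\le C,$$
and the second gives
$$g^2\le|(g+\ii\mathcal Hg)^2|\le2|\mathcal H(g\,\mathcal Hg)|+2|g\,\mathcal Hg|.$$
By the inequalities of Kolmogorov and Chebyshev, $|\{g>L\}|\le CL^{-2}$. Therefore $\int_YF_\eta'\le C|Y|^{1/2}$ for $Y\subset[-\frac14,\frac14]$.

Let $\eta\to0$, with $Y$ a finite union of intervals. The resulting inequality for the increments of $F$ shows that $F$ is absolutely continuous. It then extends to all measurable $Y$.
\end{proof}

For a continuous function $\psi\colon\R^p\to\R$, write $\psi_\epsilon(u):=\max_{\B(u,\epsilon)}\psi$. This function is continuous in $(u,\epsilon)$.

\begin{proposition}\label{PropRobust}
Let $\tilde u\in\R^p$ and $\epsilon>0$. Suppose that for all $v\in\B(\tilde u,2\epsilon)$ and $\|e\|\le\epsilon$, the function $t\mapsto\psi(v+te)$ on $[-1,1]$ is the supremum of a subset of $\mathcal S(K)$. Then the following hold, with an absolute constant $C$.
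\begin{enumerate}
\item[(i)] For $u\in\B(\tilde u,\epsilon/8)$, the function $\tau\mapsto\psi_\tau(u)$ is absolutely continuous on $[7\epsilon/8,9\epsilon/8]$, and $\int_Y\partial_\tau\psi_\tau(u)\,d\tau\le CK(|Y|/\epsilon)^{1/2}$ for measurable subsets $Y$ of this interval.
\item[(ii)] $|\psi_\epsilon(u)-\psi_\epsilon(u')|\le CK(\|u-u'\|/\epsilon)^{1/2}$ for $u,u'\in\B(\tilde u,\epsilon/16)$.
\item[(iii)] $\psi_\epsilon\in W^{1,2}_w$ in a neighborhood of $\tilde u$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (i), apply Lemma~\ref{LemMonotone} to the nondecreasing function
$$F(t):=\psi_{\epsilon(1+t/2)}(u)=\max_{w\in\B}\psi(u+\epsilon w+t\epsilon w/2).$$
Item (ii) follows from (i), because $\psi_\epsilon(u')\le\psi_{\epsilon+\|u-u'\|}(u)$.

For (iii), we write $\psi_\epsilon$ as a maximum of finitely many functions, each monotone in an open set of directions. Cover $\B$ by finitely many balls $G_j=\B(w_j,\frac18)$ with $w_j\in\B$. Let $c_0:=\psi_{\epsilon/2}(\tilde u)$. Define $\Phi_j(u)$ as the maximum of $c_0$ and all the numbers
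$$\psi\big(u+\epsilon(w-se)\big),\qquad w\in G_j\cap\B,\quad e\in G_j,\quad s\in[0,1].$$
For such $w,e,s$ we have
\begin{equation}\label{Cone}
\|w-se\|\le(1-s)\|w\|+s\|w-e\|\le1-s+s/4.
\end{equation}
So $\Phi_j\le\psi_\epsilon$ on $\B(\tilde u,\epsilon/8)$. Taking $s=0$ shows that $\psi_\epsilon=\max_j\Phi_j$ there.

Next let $u\in\B(\tilde u,\epsilon/8)$, $e'\in G_j$ and $0\le\tau\le\frac18$. We check that
$$\Phi_j(u)\le\Phi_j(u+\epsilon\tau e').$$
Let $v=u+\epsilon(w-se)$ be one of the points used for $\Phi_j(u)$. Since $G_j$ is convex,
$$v=u+\epsilon\tau e'+\epsilon\big(w-(s+\tau)e''\big)\quad\text{for some }e''\in G_j.$$
If $s+\tau\le1$, then $v$ is also used for $\Phi_j(u+\epsilon\tau e')$. Otherwise $s>\frac78$. Then \eqref{Cone} gives $\|v-\tilde u\|\le\epsilon/2$, so $\psi(v)\le c_0$.

Consequently, for $u\in\B(\tilde u,\epsilon/32)$ and $e'\in G_j$, the continuous function $t\mapsto\Phi_j(u+t\epsilon e'/16)$ is nondecreasing on $[-1,1]$. It is the supremum of a subset of $\mathcal S(K)$, so Lemma~\ref{LemMonotone} applies to it. The ball $G_j$ contains a basis of $\R^p$. Hence each $\Phi_j$ is in $W^{1,2}_w$ near $\tilde u$, and so is $\psi_\epsilon$.
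\end{proof}

\subsection{The regularity of the $\epsilon$-pseudospectrum set-valued map}

\begin{theorem}\label{ThmPseudo}
Assume that $nd\ge2$ and that the coefficients $A_k$ are of class $C^{nd-1,1}$. Let $\tilde u\in\R^p$ and $\epsilon>0$.
\begin{enumerate}
\item[(i)] There is a constant $c>0$ such that
$$\conv\Lambda_\epsilon(u)\subset\conv\Lambda_\epsilon(u')+c\|u-u'\|^{1/2}\D\quad\text{for all }u,u'\in\B(\tilde u,\epsilon/16).$$
\item[(ii)] For every convex $\varphi\colon\C\to\R$, the function $u\mapsto\varphi[\Lambda_\epsilon(u)]$ is locally H\"older continuous of degree $1/2$ and belongs to $W^{1,2}_w(\R^p)$. The function $\tau\mapsto\varphi[\Lambda_\tau(\tilde u)]$ has the same two properties on $(0,\infty)$.
\item[(iii)] For every $\mu\in\C$, the function $u\mapsto\dist(\mu,\Lambda_\epsilon(u))$ has these two properties on the open set where it is positive.
\end{enumerate}
In particular, {\rm(ii)} applies to the pseudospectral abscissa and the pseudospectral radius.
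\end{theorem}

\begin{proof}
Put $N:=nd$. The monic polynomial $\det P_u(\lambda)$ has degree $N$ and $C^{N-1,1}$ coefficients. Multiply its non-leading coefficients by a cutoff function equal to $1$ on $\B(\tilde u,3\epsilon)$. Its restrictions to the lines $v+te$ with $\|e\|\le\epsilon$ then lie in a single class $\mathcal P(N,M)$.

Let $\psi(u)$ be the maximum of $\varphi$ over the roots of this polynomial. By Lemma~\ref{LemConvex} and Theorem~\ref{ThmTrace}, $\psi$ satisfies the hypothesis of Proposition~\ref{PropRobust}. Moreover $\psi_\tau(u)=\varphi[\Lambda_\tau(u)]$ for the values of $u$ and $\tau$ occurring there. Since $\tilde u$ and $\epsilon$ are arbitrary, this proves (ii). For the functions $\varphi(\lambda)=\re(e^{-\ii\theta}\lambda)$ the constant $K$ is independent of $\theta$, which gives (i).

Suppose that $\mu\notin\Lambda_\epsilon(\tilde u)$. For $v$ in a neighborhood of $\B(\tilde u,\epsilon)$, the polynomial
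$$z^N\det P_v(\mu+1/z)\big/\det P_v(\mu)$$
is monic of degree $N$ and has $C^{N-1,1}$ coefficients. Its roots are the numbers $1/(\lambda-\mu)$ with $\lambda\in\sigma(v)$. Cut off its non-leading coefficients outside a smaller neighborhood of $\B(\tilde u,\epsilon)$, and repeat the argument with $\varphi(z)=|z|$. This gives both properties for $1/\dist(\mu,\Lambda_\epsilon(u))$ near $\tilde u$, and (iii) follows.
\end{proof}

The constant $c$ above may depend on $n$ and $d$ through Theorem~\ref{ThmTrace}. For affine structures that theorem is not needed.

\begin{corollary}\label{CorAffine}
Assume that the $A_k$ are affine in $u$, that $\epsilon>0$, and that $\sum_{k<d}\|A_k(u)\|\le M$ on $\B(\tilde u,3\epsilon)$, where $M\ge1$. Then, with an absolute constant $C$,
$$\conv\Lambda_\epsilon(u)\subset\conv\Lambda_\epsilon(u')+CM\big(\|u-u'\|/\epsilon\big)^{1/2}\D$$
for all $u,u'\in\B(\tilde u,\epsilon/16)$.
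\end{corollary}

\begin{proof}
Let $v\in\B(\tilde u,2\epsilon)$ and $\|e\|\le\epsilon$. The function $t\mapsto A_k(v+te)$ extends holomorphically as $\frac{1+\zeta}2A_k(v+e)+\frac{1-\zeta}2A_k(v-e)$. For $\zeta\in\D$ the norms of these matrices sum to at most $2M$, so the eigenvalues of the extended matrix polynomial lie in $2M\D$. By Theorem~\ref{ThmVesentini}, Proposition~\ref{PropRobust} applies with $K=2M$ to every value of the support function of $\sigma(u)$.
\end{proof}

\section{Stability of the numerical range}\label{SecRange}

In the first two subsections we fix a nonempty family $\mathcal F\subset\mathcal P(N,M)$ and study
$$\Psi(t):=\sup_{f\in\mathcal F}\alpha_f(t).$$
Constants depend only on $N$ and $M$. The function $\Psi$ is continuous. By the Arzel\`a--Ascoli theorem we may replace $\mathcal F$ by its closure under locally uniform convergence of the coefficients, so that the supremum is attained.

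The idea is as follows. If a rightmost root moves fast at $t_0$, then over many scales the nearby roots split like a fractional power of $t-t_0$. Such a splitting sends a root to the right, so $\Psi$ rises steeply on at least one side of $t_0$. This keeps other points of the same kind away from $t_0$, whichever members of $\mathcal F$ they come from.

\subsection{The Newton polygon at a rightmost root}

For each $t_0\in[-1,1]$ choose $f\in\mathcal F$ and a root $z_0$ of $f(t_0,\cdot)$ with $\re z_0=\Psi(t_0)$. By Taylor's formula,
\begin{equation}\label{Taylor}
f(t_0+t,z_0+z)=\sum_{(i,j)}b_{ij}t^iz^j+\Theta(t,z),\qquad|\Theta(t,z)|\le C\sum_{j<N}|t|^{N-j}|z|^j.
\end{equation}
Here the \emph{indices} $(i,j)$ are $(0,N)$ and the pairs of nonnegative integers with $i+j<N$. We have $b_{0N}=1$, $b_{00}=0$ and $|b_{ij}|\le C$. For $\rho>0$ put
$$m(\rho):=\max_k|b_{0k}|\rho^k\ge\rho^N,\qquad S(\rho):=\max_{(i,j),\ i\ge1}\rho\left(\frac{|b_{ij}|\rho^j}{m(\rho)}\right)^{1/i}.$$
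Thus $S(\rho)\le\rho/r$ if and only if $|b_{ij}|r^i\rho^j\le m(\rho)$ for all indices. The function $S$ is continuous, and $S(\rho)\le C_0$ for $\rho\ge1$, with a constant $C_0\ge1$. For each \emph{level} $L>C_0$ define
$$\rho_L:=\sup\{\rho>0\mid S(\rho)\ge L\},\qquad r_L:=\rho_L/L,$$
where $\sup\emptyset:=0$. Both numbers lie in $[0,1]$ and are nonincreasing in $L$. We write $r_L(t_0)$ when the base point matters.

\begin{lemma}\label{LemLower}
There is a constant $C_1$ such that, for all $L>C_0$ and $t\in\R$,
$$\Psi(t_0+t)\ge\Psi(t_0)-C_1L\max\{|t|,r_L\}.$$
\end{lemma}

\begin{proof}
Let $t\ne0$, $A>1$ and $\rho_*:=AL\max\{|t|,r_L\}$. Let $z_1,\ldots,z_N$ be the roots of $f(t_0,z_0+\cdot)$; one of them is $0$. Choose $\rho\in[\rho_*,2\rho_*]$ at distance at least $\rho/(8N)$ from every $|z_l|$. On the circle $|z|=\rho$,
$$|f(t_0,z_0+z)|\ge c\prod_l(\rho+|z_l|)\ge c\,m(\rho),$$
with $c$ independent of $A$.

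We have $S(\rho)<L$ and $|t|\le\rho/(AL)$. So on this circle $\Theta$ and the terms of \eqref{Taylor} with $i\ge1$ contribute at most $Cm(\rho)/A$. For a large constant $A$, Rouch\'e's theorem gives a root of $f(t_0+t,\cdot)$ within $\rho$ of $z_0$.
\end{proof}

Let $\eta\in(0,1)$ be a small constant, to be fixed in Lemma~\ref{LemCusp}. Suppose that $\rho_L>0$, so that $S(\rho_L)=L$. The \emph{weight} of an index $(i,j)$ at level $L$ is
$$|b_{ij}|\,r_L^i\rho_L^j/m(\rho_L).$$
All weights are at most $1$. The value $1$ is attained at some index $(0,k)$ and at some index with $i\ge1$.

\begin{definition}
A level $L$ with $\rho_L>0$ is \emph{regular} at $t_0$ if the indices of weight at least $\eta$ lie on one line. This line has an equation $j=k-\kappa i$, and $(k,\kappa)$ is the \emph{type} of $L$.
\end{definition}

The possible types form a finite set that depends only on $N$.

\begin{lemma}\label{LemTypes}
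The following hold at every $t_0$.
\begin{enumerate}
\item[(i)] The type of a regular level satisfies $\kappa>1$. Unless it is $(N,N)$, it satisfies $\kappa\le N-1$.
\item[(ii)] The regular levels of a given type form an interval. On this interval $r_L\rho_L^{-\kappa}$ is constant, so $r_L$ is proportional to $L^{-\kappa/(\kappa-1)}$.
\item[(iii)] At most $C(N,\eta)$ levels of the form $L=2^l$, $l\in\mathbb Z$, have $\rho_L>0$ and are not regular.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $\rho$ near $\rho_L$ we have $m(\rho)=|b_{0k}|\rho^k$, and the maximum defining $S$ is attained at indices on the line. So $S(\rho)$ is proportional to $\rho^{1-\kappa}$ there. Since $S<L$ to the right of $\rho_L$, we get $\kappa>1$. Also $\kappa=(k-j)/i$ for some index with $i\ge1$. This exceeds $N-1$ only if $i=1$, $j=0$ and $k=N$.

(ii) Let $L_1<L_2$ be regular of type $(k,\kappa)$. Consider the ratios
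$$|b_{ij}|r^i\rho^j/(|b_{0k}|\rho^k).$$
For indices on the line they equal $|b_{ij}/b_{0k}|(r\rho^{-\kappa})^i$, and their maximum over $i\ge1$ is $1$ at both levels. Hence $r\rho^{-\kappa}$ has the same value at both levels.

Join the two corresponding points by a segment in the $(\log r,\log\rho)$-plane. Along it, the ratios for indices on the line are constant. The other ratios stay below $\eta$, because they do so at the endpoints and their logarithms are affine. So along the segment $S(\rho)=\rho/r$, which is proportional to $\rho^{1-\kappa}$ and strictly decreasing in $\rho$. Since $S<L_1$ to the right of $\rho_{L_1}$, the point of the segment with $\rho/r=L$ is $(r_L,\rho_L)$. Thus every $L\in[L_1,L_2]$ is regular of the same type.

(iii) If $L$ is not regular, then three non-collinear indices have weights in $[\eta,1]$. The three affine functions $\log|b_{ij}|+i\log r+j\log\rho$ agree at exactly one point of the plane. That point is within $C(N)\log(1/\eta)$ of $(\log r_L,\log\rho_L)$. Since $\log L=\log\rho_L-\log r_L$, each triple of indices confines $\log L$ to an interval of length $C(N)\log(1/\eta)$.
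\end{proof}

\begin{lemma}\label{LemCusp}
There are constants $c_1>0$, $\eta\in(0,1)$ and $L_0>C_0$ with the following property. If $L\ge L_0$ is regular at $t_0$, then
\begin{equation}\label{Both}
\Psi(t_0\pm r_L)\ge\Psi(t_0)-\tfrac14c_1Lr_L\quad\text{for both signs}.
\end{equation}
Moreover there is a sign $\varsigma\in\{1,-1\}$, depending only on $t_0$ and the type of $L$, such that
\begin{equation}\label{One}
\Psi(t_0+\varsigma r_L)\ge\Psi(t_0)+c_1Lr_L.
\end{equation}
\end{lemma}

\begin{proof}
Let $(k,\kappa)$ be the type, and put
$$q(s,w):=\sum_{j=k-\kappa i}\frac{b_{ij}}{b_{0k}}\,(r_L\rho_L^{-\kappa})^i\,s^iw^j.$$
By Lemma~\ref{LemTypes}(ii), this polynomial is the same for all levels of this type. For $s=\pm1$ it is monic of degree $k$ in $w$. Its coefficients have modulus at most $1$, and a non-leading one has modulus $1$. So its roots lie in $2\D$, and one of them has modulus at least $4c_1$, for some $c_1=c_1(N)\in(0,1)$.

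Write $\kappa=a/b$ in lowest terms. Then $a\ge2$, and $a$ divides $k-j$ for every index on the line. So the roots of $q(\pm1,\cdot)$ are invariant under multiplication by the $a$-th roots of unity. In particular $\alpha(q(\pm1,\cdot))\ge0$. If $a\ge3$, then both abscissas are at least $2c_1$. If $a=2$, then $\kappa=2$ and $q(-1,\ii w)=\ii^kq(1,w)$. In that case $q(1,\cdot)$ has roots $\pm w_0$ and $q(-1,\cdot)$ has roots $\pm\ii w_0$, with $|w_0|\ge4c_1$. So at least one of the two abscissas is at least $2c_1$. Let $\varsigma$ be a sign for which this holds.

By \eqref{Taylor}, for $|w|\le3$,
$$\left|\frac{f(t_0\pm r_L,z_0+\rho_Lw)}{b_{0k}\rho_L^k}-q(\pm1,w)\right|\le C(\eta+1/L).$$
Around each root of $q(\pm1,\cdot)$ there is a circle of radius at most $c_1/4$ that stays at distance at least $c_1/(16N)$ from all its roots. On such a circle $|q(\pm1,w)|\ge(c_1/(16N))^N$. For $\eta$ small and $L_0$ large, Rouch\'e's theorem gives a zero of $w\mapsto f(t_0\pm r_L,z_0+\rho_Lw)$ inside each circle. Since $\rho_L=Lr_L$, both inequalities follow.
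\end{proof}

\subsection{The regularity of a supremum of abscissas}

For any set $E\subset[-1,1]$, define the open set
$$E(L):=\bigcup_{t\in E}\big(t-r_L(t),\,t+r_L(t)\big).$$
It decreases as $L$ increases, and its measure is at most $4$.

\begin{lemma}\label{LemPacking}
Let $L_0\le L_1\le L_2$. Suppose that $L_1$ and $L_2$ are regular at every point of $E$, always with the same type $(k,\kappa)$ and the same sign $\varsigma$. Then, with $\beta:=\kappa/(\kappa-1)$,
$$|E(L_2)|\le C(L_1/L_2)^\beta\,|E(L_1)|.$$
\end{lemma}

\begin{proof}
By symmetry we may assume $\varsigma=1$. Put $R(t):=r_{L_1}(t)$ and $\vartheta:=(L_1/L_2)^\beta$, so that $r_{L_2}(t)=\vartheta R(t)$ on $E$. Put also $A:=\max\{2,2C_1/c_1\}$ and $a:=A^{-\beta}$. We first show that, for $t,t'\in E$,
\begin{equation}\label{Exclusion}
R(t')\le2R(t)\quad\Longrightarrow\quad t'-t\notin[2\vartheta R(t),\,aR(t)].
\end{equation}

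Suppose instead that $r:=t'-t$ lies in this interval. Then $r=r_L(t)$ for some $L\in[AL_1,L_2]$, and \eqref{One} gives
$$\Psi(t')\ge\Psi(t)+c_1Lr.$$
If $r\ge R(t')$, then Lemma~\ref{LemLower}, applied at $t'$ with the level $L_1$, gives
$$\Psi(t)\ge\Psi(t')-C_1L_1r\ge\Psi(t')-\tfrac12c_1Lr.$$
If $r<R(t')$, note that also $r\ge\vartheta R(t')$. So $r=r_{L'}(t')$ for some $L'\in[L_1,L_2]$, and $(L'/L)^\beta=R(t')/R(t)\le2$. Hence $L'\le2L$, and \eqref{Both} at $t'$ again gives $\Psi(t)\ge\Psi(t')-\frac12c_1Lr$. Both cases are contradictory, which proves \eqref{Exclusion}.

Let $Y\subset E(L_2)$ be compact. By Vitali's covering lemma there are finitely many $t_l\in E$, with $R_l:=R(t_l)$, such that the intervals $(t_l-2\vartheta R_l,t_l+2\vartheta R_l)$ are disjoint and
$$|Y|\le12\,\vartheta\sum_lR_l.$$
Let $J_l:=(t_l,t_l+aR_l]\subset E(L_1)$. By \eqref{Exclusion}, $t_{l'}\notin J_l$ whenever $R_{l'}\le2R_l$. In particular, two of the intervals $J_l$ are disjoint if their lengths are within a factor $2$ of each other.

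Go through the $J_l$ in order of decreasing length, and select each one that misses all those already selected. An unselected $J_l$ meets a selected $J_{l'}$ with $R_{l'}\ge R_l$. Since $t_l\notin J_{l'}$, it follows that $t_{l'}\in J_l$. The intervals containing the given point $t_{l'}$ have lengths that differ pairwise by a factor greater than $2$. So the numbers $R_l$ assigned in this way to $l'$ sum to at most $2R_{l'}$. Therefore
$$\sum_lR_l\le3\sum_{l'\text{ selected}}R_{l'}\le\frac3a\,|E(L_1)|.$$
Since $Y$ is arbitrary, the lemma follows.
\end{proof}

\begin{theorem}\label{ThmSup}
Let $N\ge2$, let $\mathcal F\subset\mathcal P(N,M)$ be nonempty, and let $\Psi=\sup_{f\in\mathcal F}\alpha_f$. For $t\in[-1,1]$ put
$$\Psi^\sharp(t):=\sup_{t'\in[-1,1],\ t'\ne t}\frac{|\Psi(t')-\Psi(t)|}{|t'-t|}.$$
Then there is a constant $C=C(N,M)$ such that
$$|\{t\in[-1,1]\mid\Psi^\sharp(t)>L\}|\le CL^{-N/(N-1)}\quad\text{for all }L>0.$$
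In particular, $\Psi$ is absolutely continuous on $[-1,1]$, and $|\Psi'|$ satisfies the same estimate.
\end{theorem}

\begin{proof}
Put $\beta_0:=N/(N-1)$. By Lemma~\ref{LemTypes}(i) there is $\beta_1>\beta_0$ such that $\kappa/(\kappa-1)\ge\beta_1$ for the type of every regular level, except for the type $(N,N)$. Fix the least integer $\nu_0$ with $2^{\nu_0}\ge L_0$. For an integer $\nu\ge\nu_0$ put
$$X:=\{t\in[-1,1]\mid r_{2^\nu}(t)>0\}.$$

Let $t\in X$. For each type, the integers $l\in[\nu_0,\nu]$ such that $2^l$ is regular of that type at $t$ form a block of consecutive integers, possibly empty. The blocks are disjoint. By Lemma~\ref{LemTypes}(iii), they cover all but at most $C$ of the integers in $[\nu_0,\nu]$. Call the list of these blocks and their signs the \emph{pattern} of $t$. Let $h$ be the number of integers in $[\nu_0,\nu]$ outside the block of type $(N,N)$.

There are at most $C(h+1)^C$ patterns with a given $h$. Indeed, the block of type $(N,N)$ has at most $h+1$ positions, and the endpoints of the other blocks lie among the remaining $h$ integers.

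Let $E\subset X$ be the set of points with a given pattern. Apply Lemma~\ref{LemPacking} between the ends of each block, and use the monotonicity of $E(L)$ between blocks. The number of blocks is bounded, so
$$|E(2^\nu)|\le C\,2^{-\beta_0(\nu-h)-\beta_1h}.$$
Summing over all patterns gives
$$|X(2^\nu)|\le C\,2^{-\beta_0\nu}\sum_{h\ge0}(h+1)^C\,2^{-(\beta_1-\beta_0)h}\le C\,2^{-\beta_0\nu}.$$

Now let $L=2^\nu$ and $t\in[-1,1]\setminus X(L)$. Then $r_L(t)=0$, and $|t-t'|\ge r_L(t')$ for every $t'\in[-1,1]$. Lemma~\ref{LemLower}, applied at $t$ and at $t'$, gives $|\Psi(t)-\Psi(t')|\le C_1L|t-t'|$. So $\Psi^\sharp(t)\le C_12^\nu$. This proves the stated estimate for large $L$, and for bounded $L$ it is trivial.

The function $\Psi^\sharp$ is lower semicontinuous, and it is integrable because $\beta_0>1$. For $-1\le t_1<t_2\le1$ and every $t\in[t_1,t_2]$, we have $|\Psi(t_2)-\Psi(t_1)|\le(t_2-t_1)\Psi^\sharp(t)$. Integrating over $t$ gives
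$$|\Psi(t_2)-\Psi(t_1)|\le\int_{t_1}^{t_2}\Psi^\sharp.$$
So $\Psi$ is absolutely continuous, and $|\Psi'|\le\Psi^\sharp$ almost everywhere.
\end{proof}

\subsection{The regularity of the numerical range set-valued map}

\begin{theorem}\label{ThmRange}
Assume that $d\ge2$ and that the coefficients $A_k$ are of class $C^{d-1,1}$.
\begin{enumerate}
\item[(i)] For every convex $\varphi\colon\C\to\R$, the function $u\mapsto\varphi[W(u)]$ belongs to $W^{1,d/(d-1)}_w(\R^p)$. For a compact set $Y$, the constant in \eqref{Weak} depends on the matrices $A_k$ only through a bound for their $C^{d-1,1}$ norms on a fixed neighborhood of $Y$. It does not depend on $n$.
\item[(ii)] For every $\mu\in\C$, the function $u\mapsto\dist(\mu,W(u))$ belongs to $W^{1,d/(d-1)}_w$ on the open set where it is positive.
\end{enumerate}
\end{theorem}

\begin{proof}
After a cutoff, we may assume that the $A_k$ have finite $C^{d-1,1}$ norms on $\R^p$. Let $e$ be a coordinate vector. The polynomials
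$$(t,z)\mapsto x^*P_{u+te}(z)x,\qquad x^*x=1,$$
lie in $\mathcal P(d,M)$, where $M$ is controlled by those norms alone. Their roots at time $t$ make up $W(u+te)$. By Lemma~\ref{LemConvex} and Theorem~\ref{ThmSup}, the function $t\mapsto\varphi[W(u+te)]$ is absolutely continuous and satisfies \eqref{Weak} on $[-1,1]$, uniformly in $u$ and $n$. The function $u\mapsto\varphi[W(u)]$ is continuous by Lemma~\ref{LemRoots}, so (i) follows.

If $\mu\notin W(\tilde u)$, then $|x^*P_u(\mu)x|\ge c$ for all unit vectors $x$ and all $u$ near $\tilde u$. The monic polynomials
$$z^d\,x^*P_u(\mu+1/z)x\big/x^*P_u(\mu)x$$
then have coefficients bounded in $C^{d-1,1}$ near $\tilde u$, uniformly in $x$. The same argument with $\varphi(z)=|z|$ applies to $1/\dist(\mu,W(u))$, and (ii) follows.
\end{proof}

\begin{remark}
(i) The proof of Theorem~\ref{ThmRange}(i) applies unchanged to bounded operators on a Hilbert space, with a supremum in place of the maximum.

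(ii) Theorem~\ref{ThmSup} also covers uncertainty that is unrelated to the parameter $u$. Let $nd\ge2$, and let $P_{u,\xi}$ be monic matrix polynomials indexed by $\xi$ in an arbitrary nonempty set. Suppose that their coefficients are locally bounded in $C^{nd-1,1}$ with respect to $u$, uniformly in $\xi$. Then the supremum over $\xi$ of their spectral abscissas belongs to $W^{1,nd/(nd-1)}_w(\R^p)$.
\end{remark}

\section{Optimality of the results}\label{SecOpt}

In this section $u\in\R$ and $N=nd\ge2$. Every monic scalar polynomial of degree $N$ can be written as $\lambda^N+\sum_{l<n}c_l(\lambda)\lambda^{dl}$ with $\deg c_l<d$. It then equals $\det(\lambda^dI-B(\lambda))$, where $B(\lambda)$ is the $n\times n$ companion matrix with last row $(-c_0(\lambda),\ldots,-c_{n-1}(\lambda))$. So we may prescribe $\det P_u$ freely, with no loss of smoothness.

\begin{example}[The exponents]
If $\det P_u(\lambda)=\lambda^{N-2}(\lambda^2-u)$, then the abscissa of $\Lambda_\epsilon(u)$ is $\sqrt{\max\{u+\epsilon,0\}}$. It is not H\"older continuous of any degree above $1/2$, and its derivative is not locally in $L^2$.

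If $d\ge2$ and $P_u(\lambda)=(\lambda^d-u)I$, then the abscissa of $W(u)$ is $u^{1/d}$ for $u>0$. Its derivative is not locally in $L^{d/(d-1)}$.
\end{example}

\begin{example}[The smoothness]
Fix $\chi\in C_c^\infty((0,1))$ with $\chi\ge0$ and $\max\chi=1$. Let $s\in(0,N)$ be a non-integer. For $l\ge3$ put
$$h_l:=\frac1{l\log^2l},\qquad\ell_l:=h_l^{N/s},\qquad t_l:=2\sum_{3\le l'<l}h_{l'}.$$
The sequence $(t_l)$ is bounded, and $g(u):=\sum_l\ell_l^s\,\chi((u-t_l)/\ell_l)$ belongs to the H\"older class $C^s$.

Let $\det P_u(\lambda)=(\lambda-u)^N-g(u)$ and $\epsilon=1$. The abscissa of $\Lambda_1(u)$ is $F(u+1)$, where
$$F(t):=\max_{v\le t}\big(v+g(v)^{1/N}\big).$$
We have $F(t_l)=t_l$ and $F(t_l+\ell_l)\ge t_l+h_l$. If $F$ belonged to $W^{1,q}_{\rm loc}$ for some $q>1$, then H\"older's inequality would make
$$\sum_lh_l^q\,\ell_l^{1-q}=\sum_lh_l^{1-(q-1)(N/s-1)}$$
finite. This series diverges. So for $C^s$ coefficients the pseudospectral abscissa need not belong to $W^{1,q}_{\rm loc}$ for any $q>1$.

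For the numerical range, let $s\in(0,d)$ be a non-integer. Define $g$ by the same formula, with $\ell_l:=l^{-d/s}$ and $t_l:=\sum_{l'<l}\ell_{l'}$ for $l\ge1$. If $P_u(\lambda)=(\lambda^d-g(u))I$, then the abscissa of $W(u)$ is $g(u)^{1/d}$. Its variation on a bounded interval is at least $\sum_l1/l=\infty$. This is the type of example used for radicals in \cite{GG}.
\end{example}

\begin{example}[The Hausdorff metric]\label{ExHausdorff}
Let $\det P_u(\lambda)=\lambda^N-u$. The set $\Lambda_\epsilon(-\epsilon)$ lies on the rays where $\lambda^N\le0$, while $\Lambda_\epsilon(-\epsilon+\delta)$ contains $\delta^{1/N}$ for $\delta>0$. Their Hausdorff distance is at least $\delta^{1/N}\sin(\pi/N)$. So the set $\Lambda_\epsilon$ itself need not be H\"older continuous of any degree above $1/(nd)$.

Now let $d\ge3$ and
$$P_u(\lambda)=\lambda^dI-\operatorname{diag}\big((u-l/n)^2\big)_{l=1,\ldots,n}.$$
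On $[0,1]$ the coefficients and their derivatives are bounded independently of $n$. The function $\dist(0,W(u))=\min_l|u-l/n|^{2/d}$ has variation at least $2(n-1)(2n)^{-2/d}$ there. Hence the length of the curve $u\mapsto W(u)$ in the Hausdorff metric has no bound independent of $n$.
\end{example}

\end{document}
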